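# Sharp parameter bounds for the NGD stepsize under a locally Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NGD stepsize of Hoai, Vinh and Chung has a test parameter $\eta_0$ and a reset parameter $\eta_1<\eta_0$. We study it on convex problems in $\mathbb R^n$ that have a minimizer and a locally Lipschitz gradient, where convergence is known for $\eta_0<1/\sqrt2$. We prove that the method converges with eventually nonincreasing objective values on all such problems if and only if $\eta_0\le1$ and $\eta_1^2(1+\eta_0^2)\le1$. The same holds for its proximal version. If $\eta_1^2(1+\eta_0^2)>1$, the iterates can escape to infinity on a $C^\infty$ strongly convex function of polynomial growth, in sufficiently high dimension. If descent is not required, every $\eta_0<\sqrt2$ is admissible when $\eta_1\le\sqrt2-1$, and the constant $\sqrt2-1$ cannot be increased.

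**Keywords.** convex programming, gradient descent method, proximal gradient method, adaptive stepsize, counterexample

**Mathematics Subject Classification (2010).** 90C25, 65K05, 65K10

## 1. Introduction

Adaptive stepsizes let gradient methods run without a Lipschitz constant or a line search. We consider them for the convex problem

$$\min\{F(x)=f(x)+g(x):x\in\mathbb R^n\},\tag{P}$$

where $\nabla f$ is locally Lipschitz and $g$ is proper and closed. The iteration is

$$x^{k+1}=\operatorname{prox}_{\lambda_kg}\big(x^k-\lambda_k\nabla f(x^k)\big).\tag{1}$$

It is gradient descent when $g=0$, and the projected gradient method when $g$ is an indicator function.

Put $L_k=\|\nabla f(x^k)-\nabla f(x^{k-1})\|/\|x^k-x^{k-1}\|$. Three groups of results on stepsizes built from $L_k$ are relevant here.

(i) Malitsky and Mishchenko [7] proved convergence under local smoothness for a rule that imposes $\lambda_kL_k\le1/2$ and limits the growth of $\lambda_k$. In [8] they replaced $1/2$ by $1/\sqrt2$, treated proximal terms, and showed that the growth limit cannot be dropped. Other rules with larger steps are given in [4, 5, 11].

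(ii) Hoai, Vinh and Chung [3], building on [6], introduced the *NGD stepsize*. It resets $\lambda_k$ to $\eta_1/L_k$ when $\lambda_{k-1}L_k>\eta_0$, and otherwise increases the stepsize by a summable relative amount. For $g=0$ and $0<\eta_1<\eta_0<1/2$, they proved convergence, eventual descent and the rate $O(1/k)$. Their projected algorithm allows $\eta_0<1$ but assumes a globally Lipschitz gradient.

(iii) Hoai and Thai [2] extended the convex result to (P) and to $0<\eta_1<\eta_0<1/\sqrt2$. This is the largest range we know for this rule under local smoothness.

These conditions are only sufficient, which leaves three questions. 1. For exactly which pairs $(\eta_0,\eta_1)$ do convergence and eventual descent hold? 2. Can the global Lipschitz assumption be removed throughout the range $\eta_0<1$, at least for convex objectives? 3. How large can the parameters be if descent is given up?

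**Contributions:** Assume that (P) has a solution, and put

$$\rho=\eta_1\sqrt{1+\eta_0^2}.$$

(i) Convergence with eventual descent holds on all problems, in all finite dimensions, **if and only if $\eta_0\le1$ and $\rho\le1$** (Theorem 4.2). In this region $F(x^k)-F_*=o(1/k)$.

(ii) For every pair with $\rho>1$, there is a **strongly convex $C^\infty$ function on which the iterates tend to infinity** (Theorem 4.1). So the answer to the second question is negative. For fixed $\eta_0\le1$, the dimension of any such example must tend to infinity as $\rho\downarrow1$ (Theorem 3.1).

(iii) For $1<\eta_0<\sqrt2$, convergence and the rate $o(1/k)$ hold if $\eta_1(\eta_1+\eta_0^2)<1$ (Theorem 2.2). A value $\eta_1<\sqrt2$ works with every $\eta_0\in(\eta_1,\sqrt2)$ **if and only if $\eta_1\le\sqrt2-1$** (Theorem 4.2). We do not determine the exact threshold for each individual $\eta_0>1$.

Section 2 proves convergence away from the curve $\rho=1$, and Section 3 treats that curve. Section 4 contains the counterexamples and the resulting characterizations. Section 5 concludes.

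## 2. Convergence of NGD for larger parameters

We use the following assumptions.

**Assumption 1:** (P) has a nonempty solution set $X^*$ and a finite optimal value $F_*$.

**Assumption 2:** $f:\mathbb R^n\to\mathbb R$ is convex with a locally Lipschitz gradient, and $g$ is proper, closed and convex.

**Algorithm 2.1 (NGD, proximal form)**

**Step 0.** Take $x^0\in\mathbb R^n$, $\lambda_0>0$, $0<\eta_1<\eta_0$ and a summable sequence $\varepsilon_k\ge0$. Compute $x^1$ by (1) and put $k=1$.

**Step 1.** If
$$\lambda_{k-1}\|\nabla f(x^k)-\nabla f(x^{k-1})\|>\eta_0\|x^k-x^{k-1}\|,\tag{2}$$
call $k$ a *reset* and put $\lambda_k=\eta_1/L_k$. Otherwise put $\lambda_k=(1+\varepsilon'_{k-1})\lambda_{k-1}$.

**Step 2.** Compute $x^{k+1}$ by (1), increase $k$ by one and go to Step 1.

Here $\varepsilon'_{k-1}\in[0,\varepsilon_{k-1}]$ is any fixed function of $k$ and $\lambda_0,\dots,\lambda_{k-1}$. This covers both algorithms of [3]. We omit the stopping test. A reset gives $\lambda_k<(\eta_1/\eta_0)\lambda_{k-1}$.

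Write $\Pi=\prod_{k\ge0}(1+\varepsilon_k)$. For $k\ge1$, define

$$\xi^k=\nabla f(x^k)-\nabla f(x^{k-1})+\frac{x^{k-1}-x^k}{\lambda_{k-1}}\in\partial F(x^k),$$

$$a_k=\lambda_k^2\|\xi^k\|^2,\qquad u_k=\lambda_k(F(x^k)-F_*).$$

The first two lemmas collect elementary estimates that go back to [8]; see also [11, Lemma 1].

**Lemma 2.1.** *For $k\ge1$ and $x\in\operatorname{dom}g$, we have $\|x^{k+1}-x^k\|^2\le a_k$ and*

$$\|x^{k+1}-x\|^2+2\lambda_k(F(x^k)-F(x))\le\|x^k-x\|^2+a_k.\tag{3}$$

*Proof.* Let $d=x^k-x^{k+1}$. Then $\xi^k-\nabla f(x^k)\in\partial g(x^k)$ and $d/\lambda_k-\nabla f(x^k)\in\partial g(x^{k+1})$. Monotonicity of $\partial g$ gives $\|d\|^2\le\lambda_k\langle\xi^k,d\rangle$, which proves the first claim.

Adding the subgradient inequalities for $f(x)-f(x^k)$, $g(x)-g(x^{k+1})$ and $g(x^{k+1})-g(x^k)$ gives

$$\lambda_k(F(x)-F(x^k))\ge\langle d,x-x^{k+1}\rangle-\lambda_k\langle\xi^k,d\rangle.$$

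Now use $2\langle d,x-x^{k+1}\rangle=\|d\|^2+\|x^{k+1}-x\|^2-\|x^k-x\|^2$ and $2\lambda_k\langle\xi^k,d\rangle\le a_k+\|d\|^2$. □

**Lemma 2.2.** *Fix $k\ge1$ and let $d=x^k-x^{k+1}$. Suppose that $\theta,\eta>0$ satisfy $\theta\lambda_k\|\nabla f(x^{k+1})-\nabla f(x^k)\|\le\eta\|d\|$. Put*

$$a=\|d\|^2\le a_k,\qquad u=u_k,\qquad b=\lambda_k\langle\xi^{k+1},d\rangle,$$

$$\hat a=\theta^2\lambda_k^2\|\xi^{k+1}\|^2,\qquad \hat u=\theta\lambda_k(F(x^{k+1})-F_*).$$

*Then*

$$b\le\min\{a,u\},\quad \theta b\ge(\theta-\eta)a,\quad \hat a\le\eta^2a+\theta^2(2b-a),\quad \hat u\le\theta(u-b).\tag{4}$$

*Proof.* Write $\lambda_k\xi^{k+1}=d+y$, where $y=\lambda_k(\nabla f(x^{k+1})-\nabla f(x^k))$. By the Cauchy–Schwarz inequality and monotonicity of $\nabla f$, the number $b-a=\langle y,d\rangle$ lies in $[-\eta a/\theta,0]$. Also $\|d+y\|^2=\|y\|^2+2b-a$. Finally, $F(x^k)\ge F(x^{k+1})+\langle\xi^{k+1},d\rangle$ gives $0\le\hat u\le\theta(u-b)$. □

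**Lemma 2.3.** *If $\sum_ka_k<\infty$, then $\sum_ku_k<\infty$, there are finitely many resets, $\{\lambda_k\}$ has a finite positive limit, and $\{x^k\}$ converges to a point of $X^*$.*

*Proof.* By (3), $\sum_ku_k<\infty$ and $\|x^k-x^*\|$ converges for each $x^*\in X^*$. Let $L>0$ be a Lipschitz constant of $\nabla f$ on a ball containing the iterates. If $N_k$ counts the resets up to $k$, then

$$\min\{\lambda_0,\eta_1/L\}\le\lambda_k\le\Pi\lambda_0(\eta_1/\eta_0)^{N_k}.$$

Hence $N_k$ is bounded, and $\{\lambda_k\}$ is bounded and eventually nondecreasing. It follows that $F(x^k)\to F_*$. Any cluster point $\bar x$ therefore lies in $X^*$, and the convergent sequence $\|x^k-\bar x\|$ has limit zero. □

For $\eta_0\le1$, we prove summability with a potential that does not involve the distance to $X^*$. Put

$$q=1+\eta_0^2,\qquad \chi=\frac{q^{3/2}}{1+q},\qquad \bar\eta=\min\{\eta_0,q^{-1/2}\},\qquad \kappa=\frac{\eta_1}{\bar\eta}.$$

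Since $q\le2$, we have $\chi<1$. The potential is

$$V_k=\max\Big\{\frac{a_k}{q},\ \frac{u_k}{\sqrt q},\ \min\{a_k,u_k\}\Big\}.\tag{5}$$

**Lemma 2.4.** *Let $\eta_0\le1$ and $k\ge1$.*

*(i) If $k+1$ is not a reset, then $V_{k+1}\le(1+\varepsilon_k)^2V_k$. Moreover,*

$$a_{k+1}\le(1+\varepsilon_k)^2q\min\{a_k,\ u_k,\ \lambda_k(F(x^k)-F(x^{k+1}))\},\tag{6}$$

$$\min\{a_{k+1},u_{k+1}\}\le(1+\varepsilon_k)^2\chi V_k.\tag{7}$$

*(ii) If $k+1$ is a reset, then $V_{k+1}\le\max\{\kappa,\kappa^2\}V_k$.*

*Proof.* In the notation of Lemma 2.2, $a\le qV_k$, $u\le\sqrt q\,V_k$ and $b\le V_k$. We also use the following bound, valid for every real $b$:

$$\min\{qb,\sqrt q\,V_k-b\}\le\chi V_k.\tag{8}$$

(i) Take $\theta=1$ and $\eta=\eta_0$. By (4),

$$0\le\hat a\le2b-(1-\eta_0^2)a\le qb,\qquad \hat u\le u-b.$$

Thus $b\ge0$, $\hat a\le qV_k$ and $\hat u\le\sqrt q\,V_k$. By (8), $\min\{\hat a,\hat u\}\le\chi V_k$. All the claims follow because $a_{k+1}\le(1+\varepsilon_k)^2\hat a$ and $u_{k+1}\le(1+\varepsilon_k)\hat u$.

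(ii) Take $\eta=\bar\eta$ and $\theta=\lambda_{k+1}/(\kappa\lambda_k)$. Then $\theta<\bar\eta/\eta_0\le1$, $a_{k+1}=\kappa^2\hat a$ and $u_{k+1}=\kappa\hat u$. There are two cases.

1. If $2b\ge a$, then $\hat a\le2b-(1-\bar\eta^2)a\le(1+\bar\eta^2)b\le qb$. Using (4) and (8), we get
$$\hat a\le(1+\bar\eta^2)V_k,\qquad \hat u\le\theta\sqrt q\,V_k,\qquad \min\{\hat a,\hat u\}\le\chi V_k.\tag{9}$$

2. If $2b<a$, then (4) gives
$$\hat a\le\bar\eta^2a\le V_k,\qquad \hat u\le\theta u+(\bar\eta-\theta)a\le\theta u+(1-\theta)\bar\eta a\le\sqrt q\,V_k.\tag{10}$$

In both cases the expression (5), evaluated at $(\hat a,\hat u)$, is at most $V_k$. □

**Lemma 2.5.** *Let $\eta_0\le1$. If the sum of $V_k$ over all resets $k$ is finite, then $\sum_ka_k<\infty$.*

*Proof.* Let $j$ be a reset or the index $1$. Consider the block of indices starting at $j$ and ending just before the next reset, if there is one. On this block $\lambda_k\le\Pi\lambda_j$, and $F(x^k)$ is nonincreasing by (6). Summing (6), the sum of $a_k$ over the block is at most

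$$a_j+q\Pi^3u_j\le(q+q^{3/2}\Pi^3)V_j.$$

It remains to sum over the blocks. □

**Theorem 2.1.** *Under Assumptions 1 and 2, let $\eta_0\le1$ and $\rho<1$. Then Algorithm 2.1 makes finitely many resets, $\{x^k\}$ converges to a solution, $\{F(x^k)\}$ is eventually nonincreasing, and $F(x^k)-F_*=o(1/k)$.*

*Proof.* Here $\kappa<1$. By Lemma 2.4, the potential at the $i$-th reset is at most $\Pi^2\kappa^{i-1}V_1$. Hence Lemmas 2.5 and 2.3 apply. Descent after the last reset follows from (6).

The sequence $V_k\le a_k+u_k$ is summable, and $V_k\le\Pi^2V_i$ whenever $i\le k$ and $i$ is large. Therefore, for large $k$,

$$kV_k\le2\Pi^2\sum_{k/2\le i\le k}V_i\longrightarrow0.\tag{11}$$

The rate follows from $F(x^k)-F_*\le\sqrt q\,V_k/\lambda_k$. □

For $\eta_0>1$ we use a linear potential.

**Theorem 2.2.** *Under Assumptions 1 and 2, let $1<\eta_0<\sqrt2$ and $\eta_1(\eta_1+\eta_0^2)<1$. Then Algorithm 2.1 makes finitely many resets, $\{x^k\}$ converges to a solution, and $F(x^k)-F_*=o(1/k)$.*

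*Proof.* Choose $\gamma\in(\eta_0^2,2)$ with $\eta_1(\eta_1+\gamma)<1$, and put $W_k=a_k+\gamma u_k$.

If $k+1$ is not a reset, (4) with $\theta=1$ and $\eta=\eta_0$ gives

$$\hat a+\gamma\hat u\le(\eta_0^2-1)a+(2-\gamma)b+\gamma u\le(1+\eta_0^2-\gamma)a+\gamma u.$$

If it is a reset, take $\theta=\lambda_{k+1}/\lambda_k<1$ and $\eta=\eta_1$. Since $2b-a\le b$ and $-\theta b\le\eta_1a$,

$$\hat a+\gamma\hat u\le\eta_1^2a-\theta b(\gamma-\theta)+\gamma\theta u\le\eta_1(\eta_1+\gamma)a+\gamma u.$$

Thus $W_{k+1}\le(1+\varepsilon_k)^2(W_k-ca_k)$ for some $c>0$ and all $k\ge1$. Multiplying by $\prod_{i>k}(1+\varepsilon_i)^2$ and telescoping gives $c\sum_ka_k\le\Pi^2W_1$. Now apply Lemma 2.3, and then (11) with $W_k$ in place of $V_k$. □

## 3. Convergence on the critical curve

When $\rho=1$, Lemma 2.4 gives no contraction. We show that a run whose potential stays nearly constant must follow a geometric pattern that cannot continue indefinitely in $\mathbb R^n$. The induction on dimension below is in the spirit of the perceptron cycling theorem [1].

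**Lemma 3.1.** *Let $c,C>0$. No infinite sequence $\{z_k\}_{k\ge0}$ in $\mathbb R^n$ satisfies*

$$\|z_{k+1}-z_j\|^2\le\|z_k-z_j\|^2+C\quad(j\le k),\qquad \|z_k-z_j\|\ge c\quad(j<k).\tag{12}$$

*Proof.* The case $n=0$ is clear. Let $n\ge1$ and suppose that such a sequence exists, with $z_0=0$. Conditions (12) are preserved by translations, index shifts and pointwise limits. They also bound every step by $\sqrt C$, so the limits below exist along subsequences.

The points are separated, so $\|z_k\|\to\infty$. Choose $k_m\to\infty$ such that $z_{k_m}/\|z_{k_m}\|\to e$ and $z_{k_m+i}-z_{k_m}\to z'_i$ for each $i\ge0$. Taking $j=0$ in (12) gives $2\langle z_{k+1}-z_k,z_k\rangle\le C$. Put $k=k_m+i$, divide by $\|z_{k_m}\|$ and pass to the limit. This shows that $\langle z'_i,e\rangle$ is nonincreasing in $i$.

By (12), $\|z'_{m^3}\|\le\sqrt C\,m^{3/2}$. Split the first $m^3$ steps of $\{z'_i\}$ into $m^2$ blocks of length $m$. On one block, $\langle z'_i,e\rangle$ decreases by at most $\sqrt{C/m}$. Translate the first point of that block to the origin and let $m\to\infty$. We obtain an infinite sequence in $e^\perp$ satisfying (12), contrary to the induction hypothesis. □

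**Theorem 3.1.** *Fix $n$ and $\eta_0\le1$ with $\eta_0^2(1+\eta_0^2)>1$. There is $\rho_n>1$, depending only on $n$ and $\eta_0$, such that the conclusions of Theorem 2.1 hold in $\mathbb R^n$, under Assumptions 1 and 2, whenever $\eta_1<\eta_0$ and $1\le\rho<\rho_n$.*

*Proof.* Now $\bar\eta=q^{-1/2}<\eta_0$ and $\kappa=\rho$. It suffices to show that there are finitely many resets, since Lemma 2.5 and the rest of the proof of Theorem 2.1 then apply.

Suppose that no such $\rho_n$ exists. For each integer $T\ge2$ there is then a run in $\mathbb R^n$ with $1\le\rho\le1+T^{-2}$ and infinitely many resets $k_1<k_2<\cdots$. The problem and the remaining parameters may depend on $T$.

*Step 1: a long interval on which the potential is nearly constant.* By Lemmas 2.3 and 2.5, $\sum_iV_{k_i}=\infty$. Hence $V_{k_{i+T}}\ge(1-1/T)V_{k_i}>0$ for infinitely many $i$. Choose such an $i$ with $\prod_{k\ge k_i}(1+\varepsilon_k)^2\le1+1/T$, and put $I=[k_i,k_{i+T}]$.

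Replacing $f,g,x^0$ by $t^{-2}f(t\,\cdot),\ t^{-2}g(t\,\cdot),\ x^0/t$ preserves the stepsizes and divides $V_k$ by $t^2$. So we may assume $V_{k_i}=1$. Lemma 2.4 gives $V_k\le(1+1/T)\rho^{2T}V_j$ for $j\le k$ in $I$. Consequently,

$$V_k=1+o(1)\qquad(k\in I).$$

Throughout this proof, $o(1)$ refers to $T\to\infty$ and is uniform on $I$.

*Step 2: the resets in this interval.* We claim that every reset $k+1\in I$ other than $k_i$ satisfies

$$\frac{\lambda_{k+1}}{\lambda_k}=o(1),\quad a_k=q+o(1),\quad a_{k+1}\le1+o(1),\quad u_{k+1}\ge1-o(1).\tag{13}$$

Use the notation of the proof of Lemma 2.4(ii). The constants $(1+\bar\eta^2)/q$, $\bar\eta/\eta_0$ and $\chi$ are less than $1$, so (9) is impossible for large $T$. Thus $2b<a$, and $\hat a\le1+o(1)$ by (10). Since $V_{k+1}=1+o(1)$, one of two cases occurs.

1. Suppose $\hat u\ge\sqrt q-o(1)$. If $\theta\ge\bar\eta$, then (10) gives $\hat u\le(\bar\eta/\eta_0)\sqrt q+o(1)$, which is impossible. Hence $\theta<\bar\eta$, and (10) gives
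$$\hat u\le\sqrt q-\theta(q-\sqrt q)-(\bar\eta-\theta)(q-a)+o(1).$$
Since $a\le q+o(1)$, this forces $\theta=o(1)$ and then $a=q+o(1)$.

2. Suppose $\min\{\hat a,\hat u\}\ge1-o(1)$. From $\hat a\le a/q-\theta^2(a-2b)$ we obtain $a=q+o(1)$ and $\theta^2(a-2b)=o(1)$. As $\min\{a,u\}\le V_k$ and $q>1$, we have $u\le1+o(1)$. Thus $b\le u-\hat u\le o(1)$, and again $\theta=o(1)$.

Since $a\le a_k\le qV_k$, this proves (13).

Now let $k+1=k_l$ with $i+2\le l\le i+T$, and let $T$ be large. Because $a_k=q+o(1)$, the third relation in (13) shows that $k$ is not a reset. Then (6) gives $\min\{a_{k-1},u_{k-1}\}\ge1-o(1)$. By (7), $k-1$ must be a reset. Therefore $k_l=k_{l-1}+2$.

*Step 3: the contradiction.* For $j\le k$ in $I$ and large $T$, (3) gives

$$\|x^{k+1}-x^j\|^2-\|x^k-x^j\|^2\le a_k+2\frac{\lambda_k}{\lambda_j}u_j\le q+2\sqrt q+o(1)\le5.$$

If $j<k$ are both resets in $I$, then $\lambda_k/\lambda_j=o(1)$ by (13). Convexity gives

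$$1-o(1)\le u_k-\frac{\lambda_k}{\lambda_j}u_j=\lambda_k(F(x^k)-F(x^j))\le\sqrt{a_k}\,\|x^k-x^j\|.$$

Hence the $T$ points $x^{k_{i+1}},\dots,x^{k_{i+T}}$ satisfy (12) with $C=10$ and $c=1/2$. Translate the first point to the origin and take a diagonal limit as $T\to\infty$. The limit contradicts Lemma 3.1. □

## 4. Counterexamples and sharpness

In this section $g=0$. The initial stepsize, the sequence $\{\varepsilon_k\}$ and the rule for $\varepsilon'_k$ are arbitrary but fixed.

We prescribe gradients first and find the function afterwards. Two ingredients are classical: the use of fresh orthogonal directions [9], and convex interpolation by a maximum of tangent functions (see [10]).

### 4.1. From a periodic pattern to a divergent run

Let $\mathcal H$ be the space of finitely supported sequences $\mathbb Z\to\mathbb R^d$. It has the orthonormal basis $e_j^i$, where $j\in\mathbb Z$ and $0\le i<d$. Let $S$ be the shift $Se_j^i=e_{j+1}^i$.

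A *pattern* of period $m\ge2$ for $(\eta_0,\eta_1)$ consists of nonzero vectors $D_k\in\mathcal H$, $k\in\mathbb Z$, with $D_{k+m}=SD_k$, and numbers $\phi_0,\dots,\phi_{m-1}\ge0$. We put $p_0=0$, $p_{k+1}=p_k-D_k$ for all $k\in\mathbb Z$, and $\phi_i=0$ for $i<0$. Two conditions are required.

$(A_1)$ We have $\|D_0\|=\eta_1\|D_{m-1}\|$, and $\|D_k-D_{k-1}\|<\eta_0\|D_{k-1}\|$ for $0<k<m$.

$(A_2)$ For $0\le k<m$, the function $\ell_k(x)=\phi_k+\langle D_k,x-p_k\rangle$ satisfies $\ell_k(p_i)\le\phi_i$ for all $i<m$.

A pattern describes the $m$ steps that follow a very large reset, on a scale where all earlier objective values are negligible.

**Lemma 4.1.** *Suppose that $0<\eta_1<\eta_0$ admit a pattern. Then there are a dimension $n$, depending only on $\eta_0$, $\eta_1$ and the pattern, a strongly convex $f\in C^\infty(\mathbb R^n)$ of polynomial growth, and a point $x^0$ for which Algorithm 2.1 gives $f(x^k)\to\infty$ and $\|x^k\|\to\infty$.*

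*Proof.* *Step 1: strict inequalities.* Enlarge $d$ to obtain orthonormal vectors $o_k$, orthogonal to every $D_l$, with $o_{k+m}=So_k$. Replace $D_k$ by $D_k+\epsilon(o_k-o_{k+1})$. This adds $\epsilon(o_i-o_k)$ to $p_i-p_k$, so $\langle D_k,p_i-p_k\rangle$ decreases by at least $\epsilon^2$ for $i\ne k$. Increase each of $\phi_0,\dots,\phi_{m-1}$ by $\epsilon^2/2$.

Restore the equality in $(A_1)$ by adding a vector of length $O(\epsilon)$, in one more new coordinate, to $D_0$ or $D_{m-1}$, and correspondingly to its shifts. This does not increase any $\langle D_k,p_i-p_k\rangle$. For small $\epsilon$, the strict inequalities in $(A_1)$ persist.

We may therefore assume, for some $\sigma>0$, that $\phi_k\ge4\sigma$ for $0\le k<m$, and that $(A_2)$ holds with margin $4\sigma$ whenever $i\ne k$.

*Step 2: geometric growth in finite dimension.* Write $j(k)=\lfloor k/m\rfloor$. For $r>1$ and $M>1/\eta_1$, let $t>0$ solve

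$$\|rtD_0-D_{-1}/M\|=\eta_1\|D_{-1}\|.$$

By the triangle inequality, $|rt-1|\le1/(\eta_1M)$. Put $E_k=tr^{j(k)}D_k$ if $m\mid k$, and $E_k=r^{j(k)}D_k$ otherwise. Then

$$\|E_k-E_{k-1}/M\|=\eta_1\|E_{k-1}\|\qquad(m\mid k).\tag{14}$$

Consider points satisfying $y_{k+1}=y_k-\tau_kE_k$, with arbitrary $\tau_k\in[1,1+\delta]$. Each $D_k$ is orthogonal to all but finitely many $D_l$, so $(A_2)$ involves only finitely many nonzero inner products. By continuity, we can fix $r>1$ close to $1$ and $\delta\in(0,1)$ so that the following holds for all large $M$. We have $t\le2$,

$$\|E_k-E_{k-1}\|<\eta_0\|E_{k-1}\|\qquad(m\nmid k),\tag{15}$$

and $(A_2)$ holds with $E_k,y_k$ in place of $D_k,p_k$, with margin $3\sigma$ for $i\ne k$.

Map $\mathcal H$ to $\mathbb R^{dN}$ by identifying positions modulo $N$. Suppose that the supports of $D_0,\dots,D_{m-1}$ lie in an interval of $w$ integers, and take $N>w$. The map preserves $\langle E_k,E_l\rangle$ whenever $|j(k)-j(l)|\le N-w$. In particular it preserves (14) and (15). The other terms in $(A_2)$ have total size $O(r^{-N})$, uniformly in $M$ and $\{\tau_k\}$, since $\|E_l\|=O(r^{j(l)})$.

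Fix $N$ so that a margin $2\sigma$ remains. Shifting and scaling now give, in $\mathbb R^{dN}$,

$$\langle E_k,y_i-y_k\rangle\le r^{2j}(\phi_{i-jm}-\phi_{k-jm}-2\sigma)\quad\text{if } i\ne k,\ j(i)\le j(k)=j.\tag{16}$$

*Step 3: the run.* Add a unit vector $e_*$ orthogonal to $\mathbb R^{dN}$, so that $n=dN+1$. Choose $K\ge2$ with $\prod_{l\ge K-1}(1+\varepsilon_l)\le1+\delta$. Prescribe the gradients

$$G_k=|k|e_*\quad(-K\le k\le-2),\qquad G_k=M^{j(k)}E_k\quad(k\ge-1).$$

When $g=0$, test (2) reads $\|G_k-G_{k-1}\|>\eta_0\|G_{k-1}\|$, and a reset multiplies the stepsize by $\eta_1\|G_{k-1}\|/\|G_k-G_{k-1}\|$. Thus this list of gradients determines stepsizes $\mu_k$, starting from $\mu_{-K}=\lambda_0$. Multiplying all the gradients by one positive constant does not change them.

Let $M>\eta_0/\eta_1$. By (14) and (15), the resets with $k\ge0$ are exactly the multiples of $m$, and each divides the stepsize by $M$. With $c=M/\mu_{-1}$, it follows that

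$$c\mu_kG_k=\tau_kE_k,\qquad \tau_k\in[1,1+\delta]\qquad(k\ge-1).$$

Define $y_k$ for $k\ge-K$ by $y_{-1}=0$ and $y_{k+1}=y_k-c\mu_kG_k$. If a function $h$ satisfies $\nabla h(y_k)=G_k$ for all these $k$, then Algorithm 2.1, applied to $f=ch$ from $x^0=y_{-K}$, generates $x^{k+K}=y_k$.

*Step 4: the function values.* For $k\ge0$, put $w_k=(Mr^2)^{j(k)}$ and $h_k=w_k\phi_{k-j(k)m}$. For $k\le-1$ we have $y_k=s_ke_*$, where $s_{-K}>\dots>s_{-1}=0$. Choose a strictly convex $C^1$ function $\psi$ on $[0,s_{-K}]$ with $\psi(0)=\psi'(0)=0$ and $\psi'(s_k)=|k|$ for $k\le-2$. Put $h_k=\psi(s_k)$ for $k\le-1$.

Let $\Delta_{ik}=h_i-h_k-\langle G_k,y_i-y_k\rangle$. We claim that, for large $M$ and all $i\ne k$,

$$\Delta_{ik}>0,\qquad\text{and}\qquad \Delta_{ik}\ge\sigma w_{\max\{i,k\}}\ \text{ if }\max\{i,k\}\ge0.\tag{17}$$

For $k\ge-1$ we have $\|y_k\|\le Cr^{j(k)}$ and $\|G_k\|\le C(Mr)^{j(k)}$, with $C$ independent of $M$. Four cases cover all pairs.

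1. If $i,k\ge-1$ and $j(i)\le j(k)$, multiply (16) by $M^{j(k)}$ and use $h_i\ge0$.
2. If $i,k\ge-1$ and $j(i)>j(k)$, then $\Delta_{ik}\ge(4\sigma-C'/M)w_i$, with $C'$ independent of $M$. We now fix $M$ large enough.
3. If $i\le-1$ and $k\le-2$, use the strict convexity of $\psi$.
4. If exactly one of $i,k$ is at most $-2$, then $G_k\perp y_i$, so $\Delta_{ik}=h_i+\Delta_{-1,k}$. The claim follows from cases 1 and 3, since $h_i>0$ for $i\le-2$ and $h_i\ge4\sigma w_i$ for $i\ge0$.

*Step 5: smooth interpolation.* For $\gamma\in(0,1)$, define

$$Q_k(x)=h_k+\langle G_k,x-y_k\rangle+\gamma\|x-y_k\|^2,\qquad Q=\sup_{k\ge-K}Q_k.$$

If $\|x-y_i\|\le\gamma$, then

$$Q_i(x)-Q_k(x)\ge\Delta_{ik}-\gamma\big(\|G_i-G_k\|+(\|y_i-y_k\|+1)^2\big).$$

Apart from finitely many pairs, the factor multiplying $\gamma$ is $O(w_{\max\{i,k\}})$. By (17), a single small $\gamma$ makes $Q=Q_i$ on this ball for every $i$.

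Decrease $\gamma$ so that also $2\gamma\|y_k\|^2\le\sigma w_k/2$ for $k\ge0$. Using (17) with $i=-1$, we get

$$Q_k(x)\le-\tfrac12\sigma(Mr^2)^{j(k)}+C(Mr)^{j(k)}\|x\|+2\gamma\|x\|^2\qquad(k\ge0).$$

The sum of the first two terms is positive only if $r^{j(k)}<2C\|x\|/\sigma$. In that case it is bounded by a constant times a fixed power of $\|x\|$. Hence $Q$ is finite and has polynomial growth. It is strongly convex because $Q-\gamma\|\cdot\|^2$ is a supremum of affine functions.

Let $h$ be the convolution of $Q$ with a smooth even probability density supported in the ball of radius $\gamma/2$. Then $h$ is $C^\infty$, strongly convex and of polynomial growth. Near $y_k$ it equals $Q_k$ plus a nonnegative constant. Thus $\nabla h(y_k)=G_k$ and $h(y_k)\ge h_k\to\infty$. Since $h$ is bounded on bounded sets, $\|y_k\|\to\infty$. □

### 4.2. Two patterns

**Lemma 4.2.** *If $0<\eta_1<\eta_0$ and $\rho>1$, there is a pattern of period $2$.*

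*Proof.* Write $e_j=e_j^0$, $t=\eta_1^2$ and $B=\max\{3,2/t\}$. Take $\phi_0=2$, $\phi_1=0$ and

$$D_0=e_1-e_0+\sqrt{tB-2}\;e_0^1,\qquad D_1=e_1-e_0-e_2+\sqrt{B-3}\;e_0^2.$$

Then $\|D_0\|^2=tB$, $\|D_1\|^2=B$ and $\langle D_0,D_1\rangle=2$. Condition $(A_1)$ reduces to

$$B(1+t-t\eta_0^2)<4.$$

For $B=2/t$, this is the assumption $\rho>1$. For $B=3$, it follows from $1+t-t\eta_0^2<1+t-t^2\le5/4$.

For $k=0,1$ we have $\ell_k(x)=2+\langle D_k,x\rangle$. The inner products of $D_k$ with $D_{-1},D_{-2},D_{-3},\dots$ are $-2,-1,1,0,0,\dots$. For $i<0$ we have $p_i=D_i+\dots+D_{-1}$, so $\ell_k(p_i)\le0$. Finally, $\ell_k(p_0)=2$ and $\ell_k(p_1)\le0$. This proves $(A_2)$. □

The next pattern gives divergence well below the curve $\rho=1$ when $\eta_0$ is close to $\sqrt2$.

**Lemma 4.3.** *If $\sqrt2-1<\eta_1<\sqrt2$, there is a pattern of period $4$ for every $\eta_0$ sufficiently close to $\sqrt2$.*

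*Proof.* Put $s=\sqrt2-1$. From $s^2+2s=1$ we get $s-2s^2=s^3$ and $1-2s^3=5s^2$. Define $\nu_k>0$ and $C_j$ by

$$\nu_k^2=2ks^2+\frac{\eta_1^2-s^2}{k+1}\quad(k=0,1,2),\qquad C_j=-\frac{s^3}{\nu_1}e_j^1+\frac{s^3}{\nu_2}e_j^2+\beta e_j^3,$$

where $\beta$ is chosen to make $\|C_j\|=1$. This is possible because $s^6/\nu_1^2+s^6/\nu_2^2<s^4<1$. The vectors $C_j$ are orthonormal. Take

$$D_k=-sC_{-1}+\nu_ke_0^k,\quad \phi_k=s-ks^2\quad(k=0,1,2),\qquad D_3=C_0,\quad\phi_3=0.$$

Then $\|D_0\|=\eta_1\|D_3\|$. For $k=1,2$, the inequality $\|D_k-D_{k-1}\|^2<2\|D_{k-1}\|^2$ means $\nu_k^2<\nu_{k-1}^2+2s^2$, which holds. For $k=3$ it means $1-2s^3<s^2+\nu_2^2$, which holds because $\nu_2^2>4s^2$. So $(A_1)$ holds for $\eta_0$ near $\sqrt2$.

For $k\le2$ we have $\ell_k(x)=s+\langle D_k,x\rangle$. If $0\le i\le3$, then $\ell_k(p_i)\le s-is^2\le\phi_i$, where the case $i=3$ uses $s>1/3$. The inner products of $C_{-1}$ with $D_{-1},D_{-2},D_{-3},\dots$ are $1,s^3,-s^3,0,0,\dots$. Hence $\ell_k(p_i)=s-s\langle C_{-1},p_i\rangle\le0$ for $i<0$.

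Finally, $\ell_3(x)=\langle C_0,x\rangle$. It equals $s^3=\phi_2$ at $p_2$ and vanishes at every other $p_i$ with $i\le3$. This proves $(A_2)$. □

Lemmas 4.1–4.3 give the following result.

**Theorem 4.1.** *Let $0<\eta_1<\eta_0$, and suppose that one of the following holds:*

*(i) $\rho>1$;*

*(ii) $\sqrt2-1<\eta_1<\sqrt2$ and $\eta_0$ is sufficiently close to $\sqrt2$, depending on $\eta_1$.*

*Then there is a dimension $n=n(\eta_0,\eta_1)$ with the following property. For every choice of the other stepsize parameters, there are a strongly convex $f\in C^\infty(\mathbb R^n)$ of polynomial growth and a point $x^0$ for which Algorithm 2.1 with $g=0$ gives $f(x^k)\to\infty$ and $\|x^k\|\to\infty$.*

**Remark 4.1.** The pair $(\eta_0,\eta_1)=(0.9,0.8)$ is allowed in [3, Algorithm 3.1] and has $\rho>1$. Thus the global Lipschitz assumption in [3, Theorem 3.1] cannot be replaced by a local one, even for unconstrained strongly convex problems.

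### 4.3. The sharp ranges

It remains to show that eventual descent requires $\eta_0\le1$.

**Lemma 4.4.** *If $\eta_0>1$, there are a convex $f:\mathbb R\to\mathbb R$ with a minimizer and a globally Lipschitz derivative, and a point $x^0$, for which Algorithm 2.1 gives $f(x^{k+1})>f(x^k)$ for every even $k$.*

*Proof.* Put $\zeta=\min\{\eta_0-1,1/(2\Pi)\}$ and $\omega=\zeta^2/20$. Prescribe $G_{2j}=\omega^j$ and $G_{2j+1}=-\zeta\omega^j$. Since $|G_{k+1}|\le\zeta|G_k|$, these gradients cause no reset. The resulting stepsizes are nondecreasing and lie in $[\lambda_0,\Pi\lambda_0]$.

Set $x^k=\sum_{i\ge k}\lambda_iG_i$. The terms alternate in sign and shrink by a factor of at least two. So $x^k$ has the sign of $G_k$, and

$$\tfrac12\lambda_k|G_k|\le|x^k|\le\lambda_k|G_k|,\qquad |x^{k+2}|\le\tfrac12|x^k|.$$

Define $f'$ by linear interpolation between the values $f'(x^k)=G_k$ and $f'((1-\omega)x^{2j})=G_{2j+2}$. Put $f'(0)=f(0)=0$, and extend $f'$ by constants outside $[x^1,x^0]$. Then $f'$ is nondecreasing with slopes at most $2/(\omega\lambda_0)$, and the algorithm generates $\{x^k\}$. For even $k$,

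$$f(x^k)\le(G_{k+2}+\omega G_k)x^k\le\tfrac1{10}\zeta^2\lambda_kG_k^2,$$

whereas

$$f(x^{k+1})\ge\tfrac12|G_{k+1}|\,|x^{k+1}-x^{k+3}|\ge\tfrac18\zeta^2\lambda_kG_k^2.\qquad\square$$

**Theorem 4.2.** *Fix $\lambda_0$, $\{\varepsilon_k\}$ and the rule for $\varepsilon'_k$. Consider all runs of Algorithm 2.1, in all finite dimensions, on problems satisfying Assumptions 1 and 2.*

*(i) Let $0<\eta_1<\eta_0$. Every run converges to a solution with eventually nonincreasing objective values if and only if*

$$\eta_0\le1\qquad\text{and}\qquad\eta_1^2(1+\eta_0^2)\le1.$$

*When $\eta_0\le1$, the second condition is also necessary for all runs to be bounded.*

*(ii) Let $0<\eta_1<\sqrt2$. Every run converges to a solution for every $\eta_0\in(\eta_1,\sqrt2)$ if and only if $\eta_1\le\sqrt2-1$.*

*Both statements remain true if only problems with $g=0$ are considered.*

*Proof.* (i) Sufficiency follows from Theorem 2.1 when $\rho<1$. When $\rho=1$, the inequality $\eta_1<\eta_0$ gives $\eta_0^2(1+\eta_0^2)>1$, so Theorem 3.1 applies. Necessity follows from Theorem 4.1(i) and Lemma 4.4.

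(ii) Let $\eta_1\le\sqrt2-1$. If $\eta_0\le1$, then $\rho<1$ and Theorem 2.1 applies. If $1<\eta_0<\sqrt2$, then $\eta_1(\eta_1+\eta_0^2)<(\sqrt2-1)(\sqrt2+1)=1$ and Theorem 2.2 applies. The converse is Theorem 4.1(ii).

All the counterexamples have $g=0$. □

**Remark 4.2.** The conditions in [3] and [2] have the form $0<\eta_1<\eta_0<c$, with $c=1/2$ and $c=1/\sqrt2$ respectively. By Theorem 4.2(i), the largest valid constant solves $c^2(1+c^2)=1$, that is,

$$c=\sqrt{(\sqrt5-1)/2}\approx0.786.$$

Separating the two parameters gives more. For instance, $(\eta_0,\eta_1)=(1,1/\sqrt2)$ retains convergence, eventual descent and the rate $o(1/k)$.

## 5. Conclusion

For solvable convex problems with a locally Lipschitz gradient, we have found all pairs $(\eta_0,\eta_1)$ for which NGD and its proximal version are guaranteed to converge with eventual descent. Above the curve $\eta_1^2(1+\eta_0^2)=1$, even strong convexity does not keep the iterates bounded. Without the descent requirement, $\sqrt2-1$ is the largest reset parameter that works for all test parameters below $\sqrt2$.

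Two questions remain open here. The first is the exact convergence threshold for a fixed $\eta_0\in(1,\sqrt2)$. The second is the size of the best constant $\rho_n$ in Theorem 3.1, for which our compactness argument gives no estimate.

## References

[1] H.D. Block, S.A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, Proc. Amer. Math. Soc. 26 (1970) 229–235.

[2] P.T. Hoai, N.P.D. Thai, Composite optimization problems via novel proximal gradient algorithms and applications, Optimization Online, first version 2024.

[3] P.T. Hoai, N.T. Vinh, N.P.H. Chung, A novel stepsize for gradient descent method, Oper. Res. Lett. 53 (2024) 107072.

[4] S. Kagawa, N. Yamashita, Extension of the safeguarding stepsize interval in adaptive gradient descent, arXiv:2607.12478, 2026.

[5] P. Latafat, A. Themelis, L. Stella, P. Patrinos, Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient, arXiv:2301.04431, 2023.

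[6] H. Liu, T. Wang, Z. Liu, Some modified fast iterative shrinkage thresholding algorithms with a new adaptive non-monotone stepsize strategy for nonsmooth and convex minimization problems, Comput. Optim. Appl. 83 (2022) 651–691.

[7] Y. Malitsky, K. Mishchenko, Adaptive gradient descent without descent, ICML 119 (2020) 6702–6712.

[8] Y. Malitsky, K. Mishchenko, Adaptive proximal gradient method for convex optimization, Adv. Neural Inf. Process. Syst. 37 (2024); arXiv:2308.02261.

[9] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[10] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

[11] N. Tupitsa, It's a TRAP! Transferable-reserve adaptive proximal gradient beyond 1.7/L without line search, arXiv:2612.15822, 2026.
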